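# Sharp Bandwidth Thresholds for Equivariant Networks over Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for equivariant networks favor small irreducible representations and few copies of each. We determine how far this advice can be followed before expressive power is lost. Consider networks with polynomial layers whose input and output have frequency at most $\ell$. For every compact Lie group of rank $r$, we prove that the least hidden frequency permitting universal approximation is $(\theta+o(1))\ell$ as $\ell\to\infty$. The constant $\theta$ depends only on $r$ and on the degree of the layers, so every group has the threshold of its maximal torus. For tensor-product layers, $\theta$ has order $\sqrt r$, and $\theta=1$ exactly when $r\le2$. Computing all equivariant polynomials exactly has a different threshold, of order $\sqrt{\dim G}\,\ell$. Above the first threshold, networks of fixed width learn every equivariant regression function from a uniformly ergodic Markov chain. Below it, there are noiseless problems on which no network improves on the zero predictor.

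**Key words.** Equivariant neural networks; irreducible representations; universal approximation; Steinitz lemma; Markov data.

**MSC codes.** 68T07, 22E46, 41A63

## 1. Introduction

An equivariant network stores its features in representations of a symmetry group. Its designer must choose which irreducible representations (irreps) to use, and how many copies of each. Li, Wang, Chen and Sheng [16] studied this choice for networks trained on a Markov chain. Their bound on the gap between test and training error led them to recommend low-dimensional irreps with small multiplicities. A related bound for independent data appears in [3].

A small gap helps only if the network can still fit the target. We therefore ask which irreps can be discarded without losing any equivariant function. We order irreps by *frequency*, the square root of the Casimir eigenvalue. For $SO(3)$ this is the order by dimension, and for a torus it is the order by the length of the Fourier mode. The largest frequency in a network is its *bandwidth*. Tensor-product architectures [2, 15, 22] fix this quantity in advance.

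Finding the necessary bandwidth involves two difficulties.

**(1) Compute Maps of Unbounded Degree at Bounded Frequency.** A product of $N$ features of frequency $\ell$ can have frequency close to $N\ell$. On a torus, frequencies add like vectors, and one can look for an order of multiplication that keeps the partial sums short. For a noncommutative group, each product spreads over many irreps, and truncations of overlapping products do not commute.

**(2) Replace the Dimension of the Group by Its Rank.** Universality is usually proved by realizing every equivariant polynomial. We show that this route cannot be optimal: for $SO(n)$ it needs bandwidth of order $n\ell$, although order $\sqrt n\,\ell$ suffices for approximation. The optimal bound needs an argument that adapts to the symmetries of each input.

### 1.1. Main Contributions

- We prove that the bandwidth needed for universality, divided by $\ell$, converges to a constant that depends on the group only through its rank $r$ (Theorem 3.7). The constant has order $\sqrt r$ for layers of any degree between $2$ and $2^r$.
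- We prove that exact computation of equivariant polynomials by quadratic layers has a threshold of order $\sqrt{\dim G}\,\ell$, for every compact Lie group (Theorem 3.3). The upper bound comes from a transfer principle that turns statements about sums of vectors into statements about networks (Lemma 3.2).
- We deduce that the first threshold separates consistent learning at fixed width from complete failure on Markov data (Theorem 3.9).

### 1.2. Related Work

**Universality of equivariant networks:** Yarotsky [25] built universal models from polynomial invariants. Bogatskiy et al. [5] and Dym and Maron [10] proved universality for tensor-product networks, with hidden frequencies that grow with the degree of the approximating polynomial. These are the closest earlier results. Degree bounds for generating invariants [9] give a bandwidth independent of the accuracy, but it is a power of $\ell$ whose exponent grows with $\dim G$. Liu and Kileel [17] construct polynomial features from minimal generators. Scalars suffice for vector inputs of the classical groups [23], while low-degree features can degenerate on symmetric point clouds [8, 13]. The effect of depth is studied in [18]. To our knowledge, the order of the necessary bandwidth for general compact Lie groups had not been determined.

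**Sources of the methods:** Invariants of tori are classically described by zero-sum families of weights [24]. We use the Steinitz lemma [11] and the vertex-rounding method of [1]. The classical limit of large representations goes back to Lieb and Simon; see [20]. Our random relabeling of tensor factors is borrowed from quantum de Finetti arguments [21]. Using a feature to reduce the symmetry group is the idea behind canonicalization [14]. The width reduction adapts the register programs of [4, 7].

### 1.3. Outline

Section 2 fixes notation and Section 3 states the results. Section 4 gives examples, and Section 5 lists what remains open. All proofs are in the appendices.

## 2. Preliminaries and Notations

### 2.1. Equivariant Neural Network

Let $G$ be a compact Lie group, not necessarily connected, of dimension $D$ and rank $r\ge1$. Fix an $\mathrm{Ad}(G)$-invariant inner product on its Lie algebra $\mathfrak g$, with orthonormal basis $(X_a)$. Closed subgroups carry the restricted inner product. Representations are finite-dimensional, real and orthogonal; unitary ones are regarded as real. We write $G_x$ for a stabilizer and $V^H$ for the $H$-fixed vectors.

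**Frequency.** The Casimir operator $C=-\sum_a d\rho(X_a)^2$ of a representation $(\rho,V)$ is positive semidefinite. It commutes with $G$ and with every equivariant linear map. The *frequency* of $V$ is $\omega(V)=\|C\|^{1/2}$. Since $\langle Cv,v\rangle=\sum_a|d\rho(X_a)v|^2$,
$$\omega(V\otimes V')\le\omega(V)+\omega(V'),\qquad \omega_H(V)\le\omega_G(V)\quad\text{for }H\subset G .$$
Only finitely many irreps have frequency below a given bound.

**Networks.** Fix an integer $p\ge2$. A *network* is a composition
$$V=U_0\to U_1\to\dots\to U_L=W$$
of equivariant polynomial maps of degree at most $p$. Its *bandwidth* is $\max_l\omega(U_l)$. Let $\mathcal N_R(V,W)$ be the set of maps computed by networks of bandwidth at most $R$, with arbitrary depth and multiplicities. These classes are closed under composition, concatenation, linear combinations and equivariant bilinear products.

Each layer is an equivariant linear map applied after the fixed activation $h\mapsto(1,h,\dots,h^{\otimes p})$, truncated at frequency $R$. The case $p=2$ gives Clebsch–Gordan networks. By the Weierstrass theorem, allowing continuous functions of invariant scalars, as in gated nonlinearities, does not change the closure of $\mathcal N_R$. Some restriction on activations is needed, since otherwise the target itself could serve as an activation.

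### 2.2. Bandwidth Thresholds

Call $R\ge\ell$ *universal for $\ell$* if, whenever $\omega(V),\omega(W)\le\ell$, every continuous equivariant map $V\to W$ is a locally uniform limit of elements of $\mathcal N_R(V,W)$. Let $R^G_{\rm app}(\ell)$ be the infimum of such $R$. Define $R^G_{\rm poly}(\ell)$ in the same way, requiring instead that $\mathcal N_R(V,W)$ contain every equivariant polynomial map. Finally, put
$$\theta_{r,p}=\sup_{T,\ \ell>0}\ R^T_{\rm app}(\ell)/\ell ,$$
where $T$ ranges over tori of dimension at most $r$, with any inner product.

### 2.3. Markov Datasets

A *Markov dataset* is a uniformly ergodic chain $z_i=(x_i,y_i)$ in the product of the unit balls of $V$ and $W$. Its initial law is arbitrary and its stationary law $\pi$ is $G$-invariant. Let $\tau$ be its mixing time at total variation distance $1/4$. The risk of $f$ is $\mathcal R(f)=\mathbb E_\pi|f(x)-y|^2$, and $\mathcal R^*$ is its infimum over measurable $f$. The empirical risk on $z_1,\dots,z_n$ is $\widehat{\mathcal R}(f)$.

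## 3. Main Results

Subsection 3.1 treats exact computation and introduces the transfer principle. Subsection 3.2 uses that principle to determine the threshold for universality. Subsection 3.3 turns to learning.

### 3.1. Threshold for Exact Computation

A *tree* on $[N]=\{1,\dots,N\}$ is a family $\mathcal T$ of nonempty subsets, any two nested or disjoint, that contains $[N]$ and all singletons. Each member may have at most $p$ children, meaning maximal proper subsets in $\mathcal T$. For vectors $v_1,\dots,v_N$, put $v_S=\sum_{i\in S}v_i$. The *radius* of $\mathcal T$ is $\max_{S\in\mathcal T}|v_S|$.

Let $0<\delta\le1$. A finite family of vectors is *$(m,\delta)$-admissible* if its members and its sum have norm at most $1$, and all but at most $m$ members have norm at most $\delta$.

**Lemma 3.1.** *In a Euclidean space of dimension $d$:*

*(a) every $(0,1)$-admissible family has a binary tree of radius at most $\sqrt{d+3}$, and of radius at most $1$ if $d\le2$;*

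*(b) every $(p,\delta)$-admissible family has a tree of radius at most $1+(4d+1)\delta$.*

*Proof.* See Appendix B.

Similarly, an equivariant multilinear map $V_1\times\dots\times V_N\to W$ is *$(m,\delta)$-admissible at scale $\ell$* if $W$ and all $V_i$ have frequency at most $\ell$, and all but at most $m$ of the $V_i$ have frequency at most $\delta\ell$.

**Lemma 3.2 (transfer).** *Let $t>1$. Suppose that every $(m,\delta)$-admissible family in $\mathfrak g$ has a tree of radius less than $t$. Then there is $\ell_0$ such that, for all $\ell\ge\ell_0$, every $(m,\delta)$-admissible multilinear map at scale $\ell$ is computed by a network of bandwidth at most $t\ell$.*

*Proof.* See Appendix C.

The essential point is that $\ell_0$ does not depend on the number of arguments.

**Theorem 3.3.** *For $p=2$ and every $G$,*
$$\frac{\sqrt D}{60}\le\liminf_{\ell\to\infty}\frac{R^G_{\rm poly}(\ell)}{\ell}\le\limsup_{\ell\to\infty}\frac{R^G_{\rm poly}(\ell)}{\ell}\le\sqrt{D+3}.$$

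*Proof.* See Appendix D.

### 3.2. Threshold for Universal Approximation

#### 3.2.1. Tori

**Lemma 3.4.** *For all $r\ge1$ and $p\ge2$,*
$$\max\Big\{1,\ \frac{\sqrt r}{12\,p^{1/r}}\Big\}\le\theta_{r,p}\le\sqrt{r+3}.$$
*Moreover, $\theta_{r,p}=1$ for $r\le2$, and $\theta_{r,2}\ge\dfrac{\sqrt2\,(r+1)}{3\sqrt r}>1$ for $r\ge3$.*

*Proof.* See Appendix E.

#### 3.2.2. General Compact Lie Groups

Two lemmas reduce the general case to tori. The first says that one feature with stabilizer $H$ lets a $G$-network run any $H$-network, with almost no increase in bandwidth.

**Lemma 3.5 (simulation).** *Fix a closed subgroup $H$, a representation $U$ of $G$, and $\varepsilon>0$. The following holds for all sufficiently large $R$. Let $u\in U$ have stabilizer $H$, and let $V,W$ be representations of $G$ of frequency at most $R$. For every $H$-network $F:V\to W$ of bandwidth at most $R$, there is a $G$-network $\widetilde F\in\mathcal N_{(1+\varepsilon)R}(U\oplus V,W)$ with $\widetilde F(u,\cdot)=F$.*

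The second says that if an input breaks a semisimple symmetry, a network can detect this at bounded frequency.

**Lemma 3.6 (descent).** *Let $H$ be a compact Lie group, and let $K=[H^0,H^0]$ be the semisimple part of its identity component. There is $b<\infty$ with the following property. If $Y$ is a representation of $H$ and $y\in Y\setminus Y^K$, then some $H$-network of bandwidth at most $\max\{\omega_H(Y),b\}$ maps $y$ into $Y'\setminus Y'^K$, where $Y'$ is an irrep of frequency at most $b$.*

*Proof of both lemmas.* See Appendix F.

**Theorem 3.7.** *For every compact Lie group $G$ of rank $r\ge1$, every invariant inner product and every $p\ge2$,*
$$\lim_{\ell\to\infty}\frac{R^G_{\rm app}(\ell)}{\ell}=\theta_{r,p}.$$
*For $2\le p\le2^r$, the limit lies between $\sqrt r/24$ and $\sqrt{r+3}$. For $p=2$, it is at least $\sqrt{2r}/3$, and it equals $1$ if and only if $r\le2$.*

*Proof.* See Appendix G.

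**Remark 3.2.1.** The approximation is uniform on compact sets, including at inputs with nontrivial stabilizers. The bandwidth depends neither on the accuracy nor on the multiplicities in $V$ and $W$.

### 3.3. Fixed-Width Networks on Markov Datasets

Write $m_\psi(V)$ for the multiplicity of the irrep $\psi$ in $V$. Multiplicities can be kept small without changing the bandwidth.

**Lemma 3.8.** *Every map in $\mathcal N_R(V,W)$ is computed by a network of bandwidth at most $R$ whose layers satisfy, for every $\psi$,*
$$m_\psi(U_l)\le m_\psi(V)+\max\{p+1,\ m_\psi(W)\}.\tag{3.1}$$

**Theorem 3.9.** *Fix $t\ge1$. The following statements hold for all sufficiently large $\ell$.*

*(a) Suppose $t>\theta_{r,p}$ and $\omega(V),\omega(W)\le\ell$. There are networks $f_1,f_2,\ldots\in\mathcal N_{t\ell}(V,W)$ satisfying (3.1) such that $\inf_j\mathcal R(f_j)=\mathcal R^*$ for every Markov dataset. If $\hat f$ minimizes $\widehat{\mathcal R}$ among $f_1,\dots,f_n$, then with probability at least $1-\delta$,*
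$$\mathcal R(\hat f)\le\min_{j\le n}\mathcal R(f_j)+c\sqrt{\frac{\tau\ln(2n/\delta)}{n}},$$
*where $c$ is an absolute constant.*

*(b) Suppose $t<\theta_{r,p}$. There are $V,W$ of frequency at most $\ell$ and a Markov dataset with $\mathcal R^*=0$, such that $\mathcal R(f)\ge\mathcal R(0)=1$ for every $f\in\mathcal N_{t\ell}(V,W)$.*

*Proof of both statements.* See Appendix H.

## 4. Examples

For $p=2$, the theorems give the following values for large $\ell$.

| Group | $\lim R_{\rm app}/\ell$ | $R_{\rm poly}/\ell$ |
|---|---|---|
| $SO(3)$, $SO(4)$, $SO(5)$, $SU(3)$, $G_2$ | $1$ | bounded |
| $\mathbb T^3$, $SO(6)$, $SO(7)$, $SU(4)$ | one common value, at least $2/\sqrt3$ | bounded |
| $\mathbb T^n$, $SO(3)^n$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ |
| $O(n)$, $SO(n)$, $U(n)$ | $\Theta(\sqrt n)$ | $\Theta(n)$ |

The obstruction already appears for random walks on tori, the kind of data used in the experiments of [16]. Let a three-dimensional torus act on $\mathbb C^4$ with unit weights at the vertices of a regular tetrahedron. Let the phases of $x=(e^{i\phi_0},\dots,e^{i\phi_3})$ follow a random walk with small uniform steps. Take the invariant label $\operatorname{sign}\cos(\phi_0+\dots+\phi_3)$. Appendix E shows that every invariant quadratic network of bandwidth below $2/\sqrt3$ is constant on these data. Its classification error is therefore $1/2$, at every depth, width and sample size.

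## 5. Conclusion

The frequencies needed by a universal equivariant network are set asymptotically by the maximal torus. Those needed for exact polynomial computation are set by the dimension of the group. Higher irreps can be discarded, and the multiplicities of the remaining ones can be kept small.

Three questions remain open. Our proofs give no effective rate of convergence in Theorem 3.7. They do not control depth or weight norms, so the approximation term in Theorem 3.9 has no rate. Finally, we do not know the exact value of $\theta_{r,2}$ for $r\ge3$.

## References

[1] I. Bárány and V. S. Grinberg, *On some combinatorial questions in finite-dimensional spaces*, Linear Algebra Appl., 41 (1981).

[2] I. Batatia, D. P. Kovács, G. Simm, C. Ortner, and G. Csányi, *MACE: Higher order equivariant message passing neural networks for fast and accurate force fields*, NeurIPS, 2022.

[3] A. Behboodi, G. Cesa, and T. S. Cohen, *A PAC-Bayesian generalization bound for equivariant networks*, NeurIPS, 2022.

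[4] M. Ben-Or and R. Cleve, *Computing algebraic formulas using a constant number of registers*, SIAM J. Comput., 21 (1992).

[5] A. Bogatskiy et al., *Lorentz group equivariant neural network for particle physics*, ICML, 2020.

[6] G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, 1972.

[7] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, *Computing with a full memory: catalytic space*, STOC, 2014.

[8] J. Cen et al., *Are high-degree representations really unnecessary in equivariant graph neural networks?*, NeurIPS, 2024.

[9] H. Derksen, *Polynomial bounds for rings of invariants*, Proc. Amer. Math. Soc., 129 (2001).

[10] N. Dym and H. Maron, *On the universality of rotation equivariant point cloud networks*, ICLR, 2021.

[11] V. S. Grinberg and S. V. Sevast'yanov, *Value of the Steinitz constant*, Funct. Anal. Appl., 14 (1980).

[12] L. Hörmander, *The spectral function of an elliptic operator*, Acta Math., 121 (1968).

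[13] C. K. Joshi et al., *On the expressive power of geometric graph neural networks*, ICML, 2023.

[14] S.-O. Kaba et al., *Equivariance with learned canonicalization functions*, ICML, 2023.

[15] R. Kondor, Z. Lin, and S. Trivedi, *Clebsch–Gordan nets: a fully Fourier space spherical convolutional neural network*, NeurIPS, 2018.

[16] H. Li, Z. Wang, B. Chen, and L. Sheng, *Generalization bounds for equivariant networks on Markov data*, arXiv:2503.00292, 2025.

[17] M. L. Liu and J. Kileel, *Equivariant modeling with polynomial features via minimal homogeneous generators*, arXiv:2611.24896, 2026.

[18] M. Pacini, M. Petrache, B. Lepri, S. Trivedi, and R. Walters, *On universality of deep equivariant networks*, arXiv:2510.15814, 2025.

[19] D. Paulin, *Concentration inequalities for Markov chains by Marton couplings and spectral methods*, Electron. J. Probab., 20 (2015).

[20] B. Simon, *The classical limit of quantum partition functions*, Comm. Math. Phys., 71 (1980).

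[21] E. Størmer, *Symmetric states of infinite tensor products of C\*-algebras*, J. Funct. Anal., 3 (1969).

[22] N. Thomas et al., *Tensor field networks*, arXiv:1802.08219, 2018.

[23] S. Villar et al., *Scalars are universal: Equivariant machine learning, structured like classical physics*, NeurIPS, 2021.

[24] D. L. Wehlau, *Constructive invariant theory for tori*, Ann. Inst. Fourier, 43 (1993).

[25] D. Yarotsky, *Universal approximations of invariant maps by neural networks*, Constr. Approx., 55 (2022).

## Appendix A. Equivariant Maps and Subgroups

A continuous equivariant map on a closed invariant subset of $V$ extends to $V$: apply Tietze's theorem and average over $G$. Averaging polynomial approximants shows that equivariant polynomials are dense. The values at $x$ of equivariant polynomials $V\to W$ therefore form a dense linear subspace of $W^{G_x}$, hence all of it.

**Lemma A.1.** *A bandwidth $R\ge\ell$ is universal for $\ell$ if and only if the following hold whenever $\omega(V),\omega(W)\le\ell$:*

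*(S1) $\mathcal N_R(V,\mathbb R)$ separates the orbits in $V$;*

*(S2) $\{f(x):f\in\mathcal N_R(V,W)\}=W^{G_x}$ for every $x\in V$.*

*Proof.* Necessity follows from the extension property, since the set in (S2) is a linear subspace.

Conversely, fix a continuous equivariant $F$, a closed ball centered at $0$, and $\varepsilon>0$. By (S2), the ball has a finite cover by invariant open sets, on each of which $F$ is within $\varepsilon$ of some network $f_j$. Take a subordinate invariant partition of unity $(\varphi_j)$. By (S1) and the Stone–Weierstrass theorem on the orbit space, each $\varphi_j$ is a uniform limit of invariant networks. Hence $\sum_j\varphi_jf_j$ is a limit of networks, and it is within $\varepsilon$ of $F$. ∎

**Lemma A.2.** *For a closed subgroup $H$ and $\varepsilon>0$, there is $c$ such that every representation $Y$ of $H$ embeds in a representation of $G$ of frequency at most $(1+\varepsilon)\omega_H(Y)+c$.*

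*Proof.* We may assume that $Y$ is irreducible. In a thin tube around $H$, write $g=\exp(X)h(g)$ with $X\perp\mathfrak h$ and $h(g)\in H$. Along $H$, the differential of $h$ is an orthogonal projection. Its norm is thus at most $1+\varepsilon$ if the tube is thin enough.

Fix a smooth, nonzero, right-$H$-invariant function $\varphi$ supported in the tube. For a unit vector $y\in Y$, put $f(g)=\varphi(g)h(g)^{-1}y$. Then $f(gh)=h^{-1}f(g)$, so $f$ lies in the induced representation, on which $G$ acts by left translation. The differential of $h\mapsto h^{-1}y$ has Hilbert–Schmidt norm $\omega_H(Y)$. Therefore
$$\frac{\langle Cf,f\rangle^{1/2}}{\|f\|_2}=\frac{\|df\|_2}{\|f\|_2}\le(1+\varepsilon)\omega_H(Y)+\frac{\|d\varphi\|_2}{\|\varphi\|_2}.$$
By the Peter–Weyl theorem, the induced representation contains an irrep $\widetilde Y$ whose frequency obeys this bound. Evaluation at the identity is a nonzero $H$-map $\widetilde Y\to Y$. Hence $Y$ occurs in $\widetilde Y$. ∎

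**Lemma A.3.** *Every compact Lie group $L$ satisfies $R^L_{\rm app}\le R^{L^0}_{\rm app}$.*

*Proof.* Let $F$ be an $L^0$-network between representations of $L$. Replace each layer $U_l$ by the space of functions $\varphi:L\to U_l$ with $\varphi(gh)=h^{-1}\varphi(g)$ for $h\in L^0$. This space is finite-dimensional, and it has the same frequency because the inner product is $\mathrm{Ad}(L)$-invariant.

Send the input $x$ to $g\mapsto g^{-1}x$, apply the layers pointwise in $g$, and finish with $\varphi\mapsto\int g\varphi(g)\,dg$. This is an $L$-network computing $\int gF(g^{-1}x)\,dg$. On invariant sets, it approximates any $L$-equivariant map at least as well as $F$ does. ∎

## Appendix B. Proof of Lemma 3.1

**Part (a).** Put $a=\sqrt{d+3}$. It suffices to split any $N\ge2$ vectors in the unit ball with $|v_{[N]}|\le a$ into two nonempty parts whose sums have norm at most $a$, and then recurse.

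Let $w_1=v_1-v_2$ and $w_j=v_{j+1}$ for $2\le j<N$. A vertex $s$ of the polytope $\{s\in[-1,1]^{N-1}:\sum s_jw_j=0\}$ has at most $d$ coordinates different from $\pm1$. Independent signs $\epsilon_j$ with means $s_j$ satisfy
$$\mathbb E\Big|\sum\epsilon_jw_j\Big|^2=\sum(1-s_j^2)|w_j|^2\le d+3 .$$
So some partition $S,S^c$ separates the indices $1$ and $2$ and has $|v_S-v_{S^c}|\le a$. Both parts then have sums of norm at most $a$.

Now let $d\le2$ and induct on $N$, the case $N\le2$ being trivial. Put $v_0=-v_{[N]}$. The origin is in the convex hull of at most three of $v_0,\dots,v_N$. Thus one vector vanishes, or two form an angle of at least $120^\circ$. In either case, $|v_i+v_j|\le1$ for some $i<j$. If $i>0$, merge these two vectors. If $i=0$, take a tree on $[N]\setminus\{j\}$ and attach $j$ last.

**Part (b).** Write the family as $v_1,\dots,v_m,w_1,\dots,w_n$, with $1\le m\le p$ and $|w_j|\le\delta$. If $n=0$, join all vectors at one node. Otherwise put $w=\sum w_j$ and $v_0=-w-\sum_{i\ge1}v_i$, so that $|v_0|\le1$.

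There are $a_0,\dots,a_m\ge0$ with sum $1$ such that
$$|v_i+aw|\le1\qquad\text{for }0\le a\le a_i .$$
This is clear if $w=0$. Otherwise let $b_i=\max\{0,-\langle v_i,w\rangle\}/|w|^2$. The norm $|v_i+aw|$ is nonincreasing on $[0,b_i]$. Also $\sum_{i\ge0}b_i\ge1$, because $\sum_{i\ge0}v_i=-w$. Take $a_i=b_i/\sum_jb_j$.

The Steinitz lemma [11] says that vectors of norm at most $1$ in $\mathbb R^d$ with sum zero can be ordered with all partial sums of norm at most $d$. Apply it to the vectors $w_j-w/n$, whose norms are at most $2\delta$. In the resulting order, any $k$ consecutive $w_j$ have a sum within $4d\delta$ of $kw/n$.

Cut the list into consecutive runs $I_0,\dots,I_m$ with $|I_i|\le a_in+1$. For $i\ge1$, attach the members of $I_i$ to $v_i$ one at a time. Join these $m$ branches, and then attach the members of $I_0$ one at a time. Apart from the leaves $w_j$, every node has sum $\pm(v_i+w')$, where $w'$ is a sum of consecutive members of $I_i$. Since $|w|/n\le\delta$, its norm is at most $1+\delta+4d\delta$. ∎

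## Appendix C. Proof of Lemma 3.2

Regard a multilinear map as a linear map $A$ on $V_1\otimes\dots\otimes V_N$. Let $C_S$ be the Casimir operator of $G$ acting diagonally on the factors in $S$. Let $\Pi_S^R$ be its spectral projection onto $[0,R^2]$. These projections are equivariant, and they commute for nested or disjoint sets.

For a tree $\mathcal T$, put $\Pi_{\mathcal T}^R=\prod_{S\in\mathcal T}\Pi_S^R$. If all $\omega(V_i)\le R$, then $\Pi^R_{\mathcal T}(x_1\otimes\dots\otimes x_N)$ is computed at bandwidth $R$: at each node $S$, tensor the features of the children and apply $\Pi^R_S$.

Let $E$ be the range of $\Pi^\ell_{[N]}$. An admissible $A$ vanishes on $E^\perp$. We use the following observation.

$(*)$ *If finitely many equivariant orthogonal projections $P_\alpha$ have no common nonzero null vector in $E$, then $A=\sum_\alpha BP_\alpha$ for some equivariant $B$.*

Indeed, $\sum P_\alpha$ preserves $E$ and $E^\perp$ and is positive definite on $E$. Take $B=A(\sum P_\alpha)^{-1}$ on $E$ and $B=0$ on $E^\perp$.

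**Lemma C.1.** *Let $\ell_k\to\infty$, and fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For each $k$, let $\xi_k$ be a unit vector in a finite-dimensional Hilbert space carrying commuting unitary actions $\rho_i$ of $G$, each of frequency at most $\ell_k$. Here $i$ ranges over a fixed countable set. There are random vectors $v_i\in\mathfrak g$ such that*
$$\lim_{\mathcal U}\Big\langle\xi_k,\prod_jf_j(C_{S_j}/\ell_k^2)\,\xi_k\Big\rangle=\mathbb E\prod_jf_j(|v_{S_j}|^2)$$
*for every finite list of finite sets $S_j$ and continuous functions $f_j$.*

*Proof.* Take the $C^*$-algebra of bounded sequences of operators, modulo those whose norms tend to zero along $\mathcal U$. The self-adjoint operators $\sqrt{-1}\,d\rho_i(X_a)/\ell_k$ have norm at most $1$, and their commutators have norm $O(1/\ell_k)$. Their classes $v_i^a$ therefore generate a commutative unital algebra $C(\Omega)$. The state $\lim_{\mathcal U}\langle\xi_k,\cdot\,\xi_k\rangle$ is a probability measure on $\Omega$. The class of $C_S/\ell_k^2$ is $|v_S|^2$, and the quotient map respects continuous functional calculus. ∎

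We complexify real spaces when applying this lemma.

**Step 1 (A fixed number of arguments).** Fix $N$. We claim that, for large $\ell$, the projections $\Pi^{t\ell}_{\mathcal T}$ have no common nonzero null vector in $E$, whatever the admissible $V_i$.

Otherwise, take unit null vectors $\xi_k$ at scales $\ell_k\to\infty$. Relabel so that $\omega(V_i)\le\delta\ell_k$ for $i>m$. The family given by Lemma C.1 is almost surely $(m,\delta)$-admissible. With $f(s)=(t^2-s)_+$, the lemma also gives
$$\mathbb E\sum_{\mathcal T}\prod_{S\in\mathcal T}f(|v_S|^2)=0 .$$
By hypothesis the integrand is almost surely positive, a contradiction. Now $(*)$ proves Lemma 3.2 for this $N$.

**Step 2 (Merge some arguments).** Let $J=\{i:\omega(V_i)\le\delta\ell\}$. We claim that there is $M$ with the following property. If $\ell\ge M$ and $|J|>M$, then the projections
$$\Pi_S^{\delta\ell},\qquad S\subset J,\quad 2\le|S|\le M,$$
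have no common nonzero null vector in $E$.

Otherwise, take a counterexample for each $M=k$, with unit null vector $\xi$, scale $\ell_k\ge k$ and $n=|J|>k$. Form the direct sum of $n!$ copies of the tensor product, one for each enumeration $\sigma$ of $J$. Put $\xi/\sqrt{n!}$ in every copy. Let $\rho_i$ act in copy $\sigma$ on the factor $\sigma(i)$, and trivially if $i>n$.

Lemma C.1 gives an infinite bounded sequence $v_1,v_2,\dots$. Taking $f(s)=(\delta^2-s)_+$ shows that, almost surely,
$$|v_S|\ge\delta\quad\text{for every finite }S\text{ with }|S|\ge2.\tag{C.1}$$
Minkowski's inequality gives $\langle\xi,C_J\xi\rangle\le(m+1)^2\ell_k^2$. Averaging over pairs of factors, we obtain for $i\ne j$
$$\mathbb E\langle v_i,v_j\rangle=\lim_{\mathcal U}\frac{\langle\xi,(C_J-\sum_{a\in J}C_{\{a\}})\xi\rangle}{n(n-1)\ell_k^2}=0 .$$
The averages $(v_1+\dots+v_j)/j$ thus tend to zero in $L^2$, and almost surely along a subsequence.

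Fix such an outcome that also satisfies (C.1). The origin lies in the convex hull of the compact set of limit points of $(v_i)$. Write $0=\sum\lambda_ja_j$, with finitely many limit points $a_j$ and $\lambda_j>0$. By Dirichlet's theorem, there are arbitrarily large integers $q$ for which all $q\lambda_j$ are arbitrarily close to integers $n_j$. We can therefore arrange that $|\sum n_ja_j|<\delta$ and $\sum n_j\ge2$. Choose $n_j$ terms of the sequence close to each $a_j$, all with distinct indices. Their sum contradicts (C.1).

**Step 3 (Induction).** Take $\ell$ large enough for Step 2, and for Step 1 with every $N\le M+m$. If $N>M+m$, then Step 2 and $(*)$ give $A=\sum_SB\,\Pi_S^{\delta\ell}$. Each term first computes $\Pi_S^{\delta\ell}\bigotimes_{i\in S}x_i$, an admissible map with at most $M$ arguments. The result has frequency at most $\delta\ell$, and it enters an admissible map with $N-|S|+1<N$ arguments. Induction on $N$ finishes the proof. ∎

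## Appendix D. Proof of Theorem 3.3

A homogeneous equivariant polynomial is the diagonal of an equivariant multilinear map. The upper bound thus follows from Lemmas 3.1(a) and 3.2.

The lower bound is trivial for $D\le3600$, so assume $D>3600$. Let $N$ be the multiple of $6$ in $[D,D+5]$. Let $V$ be the real span of the Laplace eigenfunctions on $G$ with eigenvalue at most $\ell^2$, under left translation. Its character and dimension are
$$\chi=\sum_{\omega(\nu)\le\ell}(\dim\nu)\chi_\nu,\qquad n(\ell)=\sum_{\omega(\nu)\le\ell}(\dim\nu)^2,$$
where $\nu$ ranges over complex irreps. Put $a_s=\int_G|\chi/n(\ell)|^s$, using Haar probability measure. Suppose that, for a fixed $t$ and arbitrarily large $\ell$, every invariant $N$-linear form on $V$ is computed at bandwidth $R=t\ell$.

**Step 1 (Count dimensions).** For a feature $h$ of a network on $V^{\oplus N}$, let $h^S$ be its part that is linear in $x_i$ for $i\in S$ and of degree zero in the other variables. A bilinear term $B$ in a layer gives
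$$B(h,h)^S=\sum_{S'\subset S}B(h^{S'},h^{S\setminus S'}),$$
and $h^\emptyset$ is a $G$-fixed constant. By induction on the layers, each $h^S$ with $S\neq\emptyset$ is a sum of equivariant maps that factor through projections $\Pi^R_{\mathcal T}$, for binary trees $\mathcal T$ on $S$.

Every binary tree on $[N]$ has a member $S$ with $N/3\le|S|\le2N/3$. So $I=(V^{\otimes N})^G$ is the sum of the spaces $\Pi_S^RI$ over such $S$. The multiplicity of $\nu$ in $V^{\otimes s}$ is at most $\dim\nu\int|\chi|^s$. Hence
$$\dim\Pi_S^RI\le n(R)\int|\chi|^{|S|}\int|\chi|^{N-|S|}.$$
Since $\dim I=\int\chi^N$ and $a_s$ is nonincreasing in $s$,
$$a_N\le2^N\,n(t\ell)\,a_{N/3}^2.\tag{D.1}$$

**Step 2 (Pass to the limit).** Let $\beta$ be the volume of the unit ball of $\mathfrak g$, and $\phi$ the characteristic function of the uniform law on that ball. The kernel of the spectral projection onto $V$ is $\chi(g^{-1}g')/\mathrm{vol}(G)$. The local Weyl law [12] states that
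$$\frac{\chi(\exp(X/\ell))}{\ell^D\,\mathrm{vol}(G)}\longrightarrow\frac{\beta}{(2\pi)^D}\,\phi(X),$$
locally uniformly in $X$. In particular, $n(t\ell)/n(\ell)\to t^D$.

The region $\exp\{|X|\le M/\ell\}$ contributes $\beta(2\pi)^{-D}\int_{|X|\le M}|\phi|^s+o(1)$ to $n(\ell)a_s$. For $s=2$, this limit tends to $1=n(\ell)a_2$ as $M\to\infty$, by Plancherel's theorem. Since $|\chi|\le n(\ell)$, the rest of $G$ is then negligible for every $s\ge2$. Fourier inversion gives, for even $s$,
$$n(\ell)a_s\to b_s:=\beta\,q_s(0),$$
where $q_s$ is the density of a sum of $s$ independent uniform points of the ball. Thus (D.1) yields
$$b_N\le2^Nt^D\,b_{N/3}^2.\tag{D.2}$$

**Step 3 (Estimate the densities).** The density $q_s$ is radial and log-concave, with second moment $sD/(D+2)$. Among densities bounded by $q_s(0)$, the uniform density on the ball of radius $b_s^{-1/D}$ has the least second moment. Hence $b_s\ge s^{-D/2}$.

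For an upper bound, choose $\lambda$ so that $q_s(0)e^{-|x|/\lambda}$ has integral one. This means $b_s=1/(D!\,\lambda^D)$. By log-concavity, $q_s$ lies above this density inside some ball and below it outside. Comparing second moments gives $sD/(D+2)\le\lambda^2D(D+1)$. Using $D!\ge(D/e)^D$, we get
$$b_s\le\frac{(D+2)^D}{D!\,s^{D/2}}\le(9/s)^{D/2}.$$
Substituting both bounds into (D.2) gives $t\ge\sqrt N/(27\cdot2^{N/D})>\sqrt D/60$. ∎

## Appendix E. Proof of Lemma 3.4

**Upper bounds.** For a torus, the complexification of the space $E$ in Appendix C has a basis of products of weight vectors. If the weights of a basis vector are $\mu_i$, then $C_S$ acts on it by $|\mu_S|^2$. All the projections $\Pi^R_{\mathcal T}$ are therefore diagonal. By Lemma 3.1(a), each basis vector is fixed by one of them when $R=\sqrt{r+3}\,\ell$, or when $R=\ell$ and $r\le2$. By $(*)$, all equivariant polynomials are computed at this bandwidth, for every $\ell>0$.

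**An obstruction.** Let $\mu_0,\dots,\mu_r$ have norm at most $1$ and generate a lattice in $\mathbb R^r$. The torus with this weight lattice acts on $\mathbb C^{r+1}$ with weights $\mu_j$. Put $\mu(n)=\sum n_j\mu_j$ and $x(\phi)=(e^{i\phi_j})_j$.

For any feature $h$, write $h(x(\phi))=\sum_n\hat h(n)e^{in\cdot\phi}$. By equivariance, $\hat h(n)$ has weight $\mu(n)$. At bandwidth $R$, it therefore vanishes unless $|\mu(n)|\le R$. Suppose that a set $\mathcal S\subset\mathbb Z^{r+1}$ satisfies three conditions:

1. It contains $0$ and the signed coordinate vectors.
2. It contains every sum $n$ of at most $p$ of its elements for which $|\mu(n)|\le R$.
3. It contains no $n\ne0$ with $\mu(n)=0$.

By induction on the layers, every feature has its spectrum in $\mathcal S$. Every invariant network is then constant in $\phi$. However, $\mu(n)=0$ for some $n\neq0$, and the corresponding monomial is an invariant that is not constant in $\phi$. So $R$ is not universal for $\ell=1$.

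**Quadratic layers.** Let $p=2$ and $r\ge3$. Take the unit vertices of a regular simplex, so that
$$|\mu(n)|^2=\frac1r\sum_{i<j}(n_i-n_j)^2 .$$
Let $\mathcal S$ consist of the vectors with fewer than $(r+1)/3$ nonzero entries. Conditions 1 and 3 hold. A sum of two elements that leaves $\mathcal S$ has $s$ nonzero entries, where $(r+1)/3\le s<2(r+1)/3$. Its weight satisfies
$$|\mu(n)|^2\ge\frac{s(r+1-s)}r\ge\frac{2(r+1)^2}{9r}.$$
Condition 2 thus holds for every $R$ below the claimed bound. For $r=3$, necessarily $s=2$, which gives $\theta_{3,2}\ge2/\sqrt3$.

**Layers of degree $p$.** Let $R=\sqrt r/(12p^{1/r})$, which we may assume exceeds $1$. Put $m=\lceil\sqrt r\rceil$, so $2\le m\le2^{r/2}$. Choose $y$ uniformly in $(0,1/m)^r$. For $k\ge m$, the density of $ky$ modulo $\mathbb Z^r$ is at most $2^r$. A ball of radius $R$ has volume at most $(\sqrt{2\pi e/r}\,R)^r$, so
$$\Pr\big(\operatorname{dist}(ky,\mathbb Z^r)\le R\big)\le0.69^r/p .$$
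Since $m\cdot0.69^r<1$, some $y$ has $\operatorname{dist}(ky,\mathbb Z^r)>R$ for all $m\le k<pm$. This condition is open, so we may take $y$ rational.

Let $\mu_0=y$, and let $\mu_1,\dots,\mu_r$ be the coordinate vectors. The set $\mathcal S=\{n:|n_0|<m\}$ satisfies conditions 1 and 2. It satisfies condition 3 because $0<y_1<1/m$. ∎

## Appendix F. Proofs of Lemmas 3.5 and 3.6

**Proof of Lemma 3.5.** Put $t=\sqrt{1+\varepsilon}$, and choose $\delta\in(0,1]$ with $1+(4D+1)\delta<t$. For large $R$, Lemma A.2 embeds each hidden layer of $F$ in a representation of $G$ of frequency at most $tR$. Extend the layer maps by composing with the inclusions and orthogonal projections. Each layer $Y\to Y'$ is then a sum of terms $B(h,\dots,h)$, where $B$ is $H$-equivariant and $m$-linear, with $0\le m\le p$.

Such a $B$ is an $H$-fixed vector in the $G$-representation of all $m$-linear maps $Y^m\to Y'$. Since $G_u=H$, Appendix A gives a $G$-equivariant polynomial $P$ on $U$ with $P(u)=B$. Polarize the homogeneous parts of $P$. This writes
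$$(u',h)\mapsto P(u')(h,\dots,h)$$
as a sum of diagonals of $G$-equivariant multilinear maps. Each has $m$ arguments in $Y$ and all its other arguments in $U$.

Once $\omega(U)\le\delta tR$, these maps are $(p,\delta)$-admissible at scale $tR$. By Lemmas 3.1(b) and 3.2, for large $R$ they are all computed at bandwidth $t^2R$. Compose the resulting networks, carrying $u'$ along. ∎

For the descent lemma we need a fact about tensor squares.

**Lemma F.1.** *Let $K$ be compact, connected and semisimple. There is $c_0>0$ with the following property. Let $z$ be a unit vector in a unitary representation whose Casimir operator is the scalar $c>0$. Then $z\otimes\bar z$ has a nonzero component with Casimir eigenvalue in $(0,4c]$. If $c\ge c_0$, it has one with eigenvalue in $(0,c/2]$.*

*Proof.* All eigenvalues on the tensor product are at most $4c$. If $\zeta=z\otimes\bar z$ were fixed by $K$, then $z$ would span a one-dimensional representation. Such a representation of $K$ is trivial, contradicting $c>0$. This proves the first claim.

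The fixed part $\zeta_0$ of $\zeta$ is the operator $\int kzz^*k^{-1}\,dk$. It is positive, has trace one, and commutes with $K$. Its eigenvalues thus have multiplicity at least $d(c)$, the least dimension of an irrep with Casimir eigenvalue $c$. Hence $|\zeta_0|^2\le1/d(c)$. Since $K$ is semisimple, Weyl's dimension formula gives $d(c)\to\infty$ as $c\to\infty$.

Let $\gamma_s$ be the heat measure on $K$, which satisfies $\int\rho(k)\,\gamma_s(dk)=e^{-sC}$ in every representation. If $\zeta$ has no component with eigenvalue in $(0,c/2]$, then for every $M>0$,
$$\int|\langle z,kz\rangle|^2\,\gamma_{M/c}(dk)=\langle\zeta,e^{-MC/c}\zeta\rangle\le\frac1{d(c)}+e^{-M/2}.\tag{F.1}$$
On the other hand, $|kz-z|\le\sqrt c\,\operatorname{dist}(k,e)$. So the integrand is at least $1/4$ on the ball of radius $1/(2\sqrt c)$ about $e$. By the short-time Gaussian limit of the heat kernel, the $\gamma_{M/c}$-mass of this ball tends to $\Pr(\sqrt{2M}\,|\Gamma|\le1/2)$ as $c\to\infty$. Here $\Gamma$ is a standard Gaussian vector in the Lie algebra of $K$.

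This probability decays only polynomially in $M$. Fix $M$ so that it exceeds $4e^{-M/2}$. Then (F.1) fails for all large $c$. ∎

**Proof of Lemma 3.6.** Let $Z$ be the identity component of the center of $H^0$. Both $K$ and $Z$ are normal in $H$, and $\mathfrak h=\mathfrak k\oplus\mathfrak z$ is an orthogonal decomposition. So the Casimir operator $C_K$ commutes with $H$, and it equals $C_H$ on $Z$-fixed vectors.

Complexify $Y$ and project onto an eigenspace of $C_K$. We may then assume that $y\ne0$ and that $C_K=c>0$ on $Y$.

Write $y=\sum_\chi y_\chi$ according to the characters of $Z$. The $Z$-fixed part of $y\otimes\bar y$ is $\sum_\chi y_\chi\otimes\bar y_\chi$, and its terms lie in mutually orthogonal $K$-invariant subspaces. By Lemma F.1, it has a nonzero projection onto an eigenspace $C_K=c'$ of $(Y\otimes\bar Y)^Z$. Here $0<c'\le c/2$ if $c\ge c_0$, and $0<c'\le4c_0$ otherwise.

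Forming this projection from $y$ is one $H$-equivariant quadratic layer, whose target has $H$-frequency $\sqrt{c'}$. Repeat while the eigenvalue is at least $c_0$, and then once more. Finally, project onto an irrep in which the result is nonzero. The output is not fixed by $K$, since its $C_K$-eigenvalue is positive. The lemma holds with $b=2\sqrt{c_0}$. ∎

## Appendix G. Proof of Theorem 3.7

Write $\theta=\theta_{r,p}$. The numerical statements follow from Lemma 3.4, so it remains to identify the limit.

### G.1. Upper Bound

Fix $\theta<t'<t$. Suppose that $t\ell_k$ is not universal for $\ell_k$, along a sequence $\ell_k\to\infty$. By Lemma A.1, there are $V_k,W_k$ of frequency at most $\ell_k$, points $x_k,y_k\in V_k$, and $w_k\in W_k^{G_{x_k}}$, with two properties:

(i) All invariant networks of bandwidth at most $t\ell_k$ agree at $x_k$ and $y_k$.

(ii) Either $y_k\notin Gx_k$, or no element of $\mathcal N_{t\ell_k}(V_k,W_k)$ takes the value $w_k$ at $x_k$.

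Here we take $w_k=0$ if (S1) fails, and $y_k=x_k$ otherwise.

**Step 1 (Break as much symmetry as bounded frequencies allow).** A *bounded feature* consists of one representation $U$ and networks $f_k\in\mathcal N_{t\ell_k}(V_k,U)$, defined along a subsequence. We also require the stabilizers of the points $f_k(x_k)$ to be conjugate to a single subgroup $H$. A representation has finitely many orbit types [6], so this requirement can always be met by passing to a further subsequence.

Choose a bounded feature with $\dim H$ minimal, and restrict to its subsequence. Translate $(x_k,w_k)$ so that $u_k=f_k(x_k)$ has stabilizer exactly $H$.

By Hilbert's finiteness theorem, finitely many invariant polynomials separate the orbits in $U$. They are computed at some fixed bandwidth. For large $k$, property (i) therefore gives $f_k(y_k)\in Gu_k$. Translate $y_k$ so that $f_k(y_k)=u_k$. These translations preserve (i) and (ii).

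Apply Lemma 3.5 and substitute $f_k$ into the first argument. For large $k$ we obtain:

(iii) Every $H$-network of bandwidth at most $t'\ell_k$, from $V_k$ to a $G$-representation of frequency at most $t'\ell_k$, agrees at both $x_k$ and $y_k$ with a single $G$-network of bandwidth at most $t\ell_k$.

**Step 2 (The semisimple part fixes both inputs).** Let $K=[H^0,H^0]$, and suppose that $x_k\notin V_k^K$ for infinitely many $k$. By Lemma A.2, the finitely many irreps $Y'$ allowed in Lemma 3.6 embed in one fixed $G$-representation $U'$. Lemma 3.6 and (iii) then give $f_k'\in\mathcal N_{t\ell_k}(V_k,U')$ such that $f'_k(x_k)$ is not fixed by $K$.

The stabilizer of $(f_k(x_k),f_k'(x_k))$ is a closed subgroup of $H$ that does not contain $H^0$. Its dimension is less than $\dim H$, contradicting minimality. Hence $x_k\in V_k^K$ for large $k$.

Let $P$ be the orthogonal projection onto $V_k^K$. It is $H$-equivariant because $K$ is normal in $H$. Apply (iii) and (i) to the $H$-invariant quadratic $|z-Pz|^2$. It vanishes at $x_k$, and hence at $y_k$. So $y_k\in V_k^K$ as well.

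**Step 3 (Finish on a torus).** The group $L=H/K$ acts on $V_k^K$ and $W_k^K$. Its identity component is a torus, whose dimension is that of the center of $H^0$ and so is at most $r$. Identify its Lie algebra with $\mathfrak k^\perp\subset\mathfrak h$. Then $L$-networks are $H$-networks of the same bandwidth.

By Lemma A.3 and the definition of $\theta$, the bandwidth $t'\ell_k$ is universal for $\ell_k$ over $L$. Precompose $L$-networks with $P$. By (iii) and (i), the invariant ones agree at $x_k$ and $y_k$. Condition (S1) for $L$ gives $y_k\in Hx_k$.

Moreover, $K\subset G_{x_k}\subset G_{u_k}=H$. Thus $w_k$ lies in $W_k^K$ and is fixed by $L_{x_k}=G_{x_k}/K$. By (S2) for $L$ and by (iii), some $G$-network of bandwidth at most $t\ell_k$ takes the value $w_k$ at $x_k$.

Both alternatives in (ii) have been excluded. Therefore $\limsup R^G_{\rm app}(\ell)/\ell\le\theta$.

### G.2. Lower Bound

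There is nothing to prove if $\theta=1$. Otherwise, let $1\le t<\theta$ and $0<\varepsilon<1$. By the definition of $\theta$, there are a torus $T'$ of dimension at most $r$, a number $\ell'>0$, and representations $V',W'$ of frequency at most $\ell'$, such that some continuous equivariant $F':V'\to W'$ cannot be approximated at bandwidth $t\ell'$.

Let $T$ be a maximal torus of $G$. Embed the Lie algebra of $T'$ isometrically in that of $T$. Multiply a basis of the weight lattice of $T'$ by a large real number $s$, and round each vector to the weight lattice of $T$. This defines a homomorphism $j$ of weight lattices with
$$(1-\varepsilon)s|\mu|\le|j\mu|\le(1+\varepsilon)s|\mu| .$$
Its dual is a surjection $T\to T'$, which makes $V'$ and $W'$ representations of $T$. By Lemma A.2, for large $s$ they embed in $G$-representations $V$ and $W$ of frequency at most
$$\ell:=(1+\varepsilon)^3s\ell'.$$

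Let $U=\mathfrak g\oplus\mathbb R^{G/G^0}$. Let $u\in U$ consist of a regular element of the Lie algebra of $T$ and the indicator of the identity coset. Then $G_u=T$, and $\omega(U)\le\ell$ for large $s$. The rule $F(gu,gx)=gF'(x)$ defines a continuous equivariant map on the closed set $G\cdot(\{u\}\times V')$. Extend it to $F:U\oplus V\to W$.

Suppose that $G$-networks of bandwidth $R$ approximate $F$. Fix their first argument at $u$, restrict the second to $V'$, and project the output onto $W'$. This gives $T$-networks of bandwidth at most $R$ that approximate $F'$. All their features are fixed by the kernel of $T\to T'$. Restricting each layer to the fixed subspace of this kernel gives $T'$-networks of bandwidth at most $R/((1-\varepsilon)s)$. Hence
$$R>(1-\varepsilon)st\ell'=\frac{1-\varepsilon}{(1+\varepsilon)^3}\,t\ell .$$
Every large $\ell$ arises from some $s$. Letting $\varepsilon\to0$ and $t\to\theta$ completes the proof. ∎

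## Appendix H. Proofs of Lemma 3.8 and Theorem 3.9

**Proof of Lemma 3.8.** Each hidden layer holds the input $x$, together with $\max\{p+1,m_\psi(W)\}$ *registers* of type $\psi$ for every irrep of frequency at most $R$. Call an equivariant map $f:V\to\psi$ *addable* if networks on this space can add either of $\pm f(x)$ to any chosen register of type $\psi$. They must restore everything else, whatever the initial register contents.

Irreducible components of the input are addable, as are fixed constants and sums of addable maps. Let $f_1,\dots,f_m$ be addable, with $m\le p$, and let $B$ be an equivariant $m$-linear map into an irrep. Given a target register, choose $m$ other distinct registers $z_1,\dots,z_m$ of the required types.

For each $I\subset[m]$, add $f_j$ to $z_j$ for $j\in I$, add $(-1)^{m-|I|}B(z_1,\dots,z_m)$ to the target, and subtract the $f_j$ again. By inclusion–exclusion, the total added is $B(f_1,\dots,f_m)$.

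By induction on depth, every irreducible component of every network feature is addable. Start with zero registers, add the components of the output to distinct registers, and project onto them. ∎

**Proof of Theorem 3.9(a).** By Theorem 3.7, $t\ell$ is universal for $\ell$. Among the maps in $\mathcal N_{t\ell}(V,W)$ bounded by $2$ on the unit ball, choose a uniformly dense sequence $(f_j)$. Realize each one using Lemma 3.8.

The regression function $\mathbb E_\pi[y\mid x]$ is an $L^2(\pi)$-limit of continuous maps bounded by $1$. Since $\pi$ is invariant, averaging over $G$ is an $L^2(\pi)$-contraction that fixes the regression function. The approximants can thus be taken equivariant, which gives $\inf_j\mathcal R(f_j)=\mathcal R^*$.

The losses lie in $[0,9]$. McDiarmid's inequality for Markov chains [19, Corollary 2.10] gives
$$\Pr\big(|\widehat{\mathcal R}(f_j)-\mathbb E\widehat{\mathcal R}(f_j)|\ge s\big)\le2e^{-c'ns^2/\tau}$$
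for an absolute constant $c'>0$. After $i$ steps, the chain is within $2^{-\lfloor i/\tau\rfloor}$ of $\pi$ in total variation. Hence
$$|\mathbb E\widehat{\mathcal R}(f_j)-\mathcal R(f_j)|\le\min\{9,\,18\tau/n\}\le18\sqrt{\tau/n}.$$
A union bound over $j\le n$ proves the stated inequality.

**Proof of Theorem 3.9(b).** By Theorem 3.7 and Lemma A.1, either (S1) or (S2) fails at bandwidth $t\ell$. Let $g$ be Haar distributed.

If (S1) fails for the orbits of $x$ and $x'$, take $W=\mathbb R$. Let $\pi$ be the equal mixture of the laws of $(gx,1)$ and $(gx',-1)$. Every network is constant on these inputs, so its risk is at least $1$.

If (S2) fails at $x$, choose a unit vector $w\in W^{G_x}$ orthogonal to all network values at $x$. Let $\pi$ be the law of $(gx,gw)$. Every network $f$ then has risk $|f(x)|^2+1$.

In both cases the label is a function of the input, so $\mathcal R^*=0$. The network class is unchanged by rescaling the input, so we may place the inputs in the unit ball. Any uniformly ergodic chain with stationary law $\pi$ completes the construction. One example is the chain that stays put with probability $1/2$ and otherwise resamples from $\pi$. ∎
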